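\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\ubd}{\mathrm{ubd}}

\begin{document}

\title{A Short Convergence Proof for Self-Triggered Tracking of a Stationary Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the self-triggered midpoint algorithm of Zhou and Tokekar, in which robots on the boundary of a convex polygon surround a target while querying their neighbors only occasionally. Their main result concerns a known, stationary target and robots that start at distinct points and can always reach their two neighbors. It states that the robots become equally spaced in angle around the target. The existing proof adapts an invariance argument for set-valued dynamical systems.

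We give an elementary, self-contained proof under the same assumptions. A robot using outdated information still lands between its current position and the true midpoint of its Voronoi segment. Hence the offsets from a fixed uniform configuration lie in nested intervals, and two linear estimates show that these intervals shrink to a point. A separate short argument gives a geometric rate of convergence.

\vspace{2mm}
\emph{Note to Practitioners}---In the setting above, with exact position reports, the control law alone keeps the robots in order. The communication rule only has to ensure that no robot stops refreshing its information forever. Subject to this, it can be chosen freely, for example to save energy.
\end{abstract}

\section{Introduction}

Range sensors locate a target best when they view it from well-separated directions. Mart\'{\i}nez and Bullo~\cite{martinez} showed that equal angular spacing is optimal, and that robots on the boundary of a convex region approach it by moving toward the midpoints of their Voronoi segments. Their rule needs the neighbors' positions at every step. Zhou and Tokekar~\cite{zhou} gave a self-triggered version, in which a robot works from stored positions until a local test tells it to refresh them.

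The main result of~\cite{zhou}, stated in its Section~IV-C, is that this version also converges to a uniform configuration. The target is assumed known and stationary, the initial positions distinct, and the neighbors always within range. The proof is a list of modifications to the analysis of a planar deployment algorithm by Nowzari and Cort\'es~\cite[Prop.~6.1]{nowzari}. That analysis has to deal with a state that includes the memory of every robot, and with an evolution that is discontinuous at the triggers.

In this paper, we show that both difficulties can be bypassed on a circle. The earlier argument uses the fact that a step never increases a robot's distance from its true midpoint. We use the stronger fact that the step ends \emph{between} the robot and that midpoint. Each new angle is then a convex combination of \emph{current} angles, however old the stored data are. It remains to follow a minimum and a maximum, as in the classical analysis of agreement algorithms~\cite{bertsekas,blondel}.

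The proof consists of two short lemmas and one contraction estimate, and it invokes no outside result. It covers every number $N\ge2$ of robots, every positive speed bound and time step, and every tolerance $\sigma\ge0$. It shows that the robots converge to one uniform configuration, which is more than approaching the set of all such configurations.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:self} contains the algorithm and the entire proof. Section~\ref{sec:ext} adds a convergence rate and some variants, none of which is needed for the main result. Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Nowzari and Cort\'es~\cite{nowzari} introduced the self-triggered centroid algorithm for planar coverage. They show that a coverage cost does not increase, embed the dynamics in a closed set-valued map, and examine its limit sets. The conclusion is convergence to the set of centroidal Voronoi configurations. Tabatabai et al.~\cite{tabatabai} extended the algorithm to higher-order coverage. Both papers describe the control law as a speed-limited move toward a ball around the estimated centroid, and we use that description in Lemma~\ref{lem:between}. The adaptation of~\cite{nowzari} in~\cite{zhou} is the only earlier proof we know for the algorithm studied here.

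Spreading robots around a circle is well understood when they act on exact observations. Mart\'{\i}nez and Bullo~\cite{martinez} analyzed the synchronous midpoint rule as a linear system. D\'efago and Souissi~\cite{defago} proved convergence toward uniform spacing for oblivious robots, and Flocchini et al.~\cite{flocchini} studied exact and approximate deployment on a ring.

Our techniques have known sources. Subtracting the desired offsets to turn a formation problem into a consensus problem is standard~\cite{olfati}. Passing a lower bound from agent to agent is the usual way to analyze the agreement algorithm; see Bertsekas and Tsitsiklis~\cite[Sec.~7.3]{bertsekas} and Blondel et al.~\cite{blondel}. Our contribution is to reduce the self-triggered algorithm to this argument, which we write out in full. The rate estimate in Section~\ref{sec:ext} is a discrete form of the two-point maximum principle used by Andrews and Clutterbuck~\cite{andrews}. Its comparison function is the hitting time of the random walk on a cycle. Coppersmith et al.~\cite{coppersmith} used hitting times in a similar way to bound meeting times under adversarial schedules.

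\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{zhou}. A target rests at a known point $o$ in the interior of a convex polygon $\mathcal Q$, and $N\ge2$ robots move on the boundary $\partial\mathcal Q$. The map $p\mapsto(p-o)/\|p-o\|$ is a continuous bijection from the compact set $\partial\mathcal Q$ to the unit circle, so its inverse is continuous. Convergence of the robots' angles about $o$ therefore implies convergence of their positions.

We treat the angles $\theta_i$ as real numbers. The robots start at distinct points and are labeled so that
\[
\theta_1(0)<\dots<\theta_N(0)<\theta_1(0)+2\pi .
\]
The convention $\theta_{i+N}=\theta_i+2\pi$ extends the labels to all integers. A configuration is \emph{uniform} if $\theta_{i+1}-\theta_i=2\pi/N$ for all $i$.

Time is divided into steps of length $\Delta t>0$, and step $k$ takes $\theta_i(k)$ to $\theta_i(k+1)$ at constant angular velocity. When only one step is under discussion, we write $\theta_i$ and $\theta_i'$. The angular speed is bounded by $\omega_{\max}>0$, so in one step a robot travels at most
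\[
h:=\omega_{\max}\Delta t .
\]

Robot $i$ knows $\theta_i$. In any step it may \emph{refresh}, that is, obtain the exact current angles of robots $i-1$ and $i+1$. It stores the last values received, $\theta^i_{i-1}$ and $\theta^i_{i+1}$, and a radius $\phi^i$ equal to $\omega_{\max}$ times their age. Whenever this record is consulted, it satisfies
\begin{equation}\label{eq:record}
|\theta_j-\theta^i_j|\le\phi^i,\qquad j=i\pm1 .
\end{equation}
Indeed, the initial record is taken to satisfy~\eqref{eq:record}, a refresh makes both sides zero, and in each step $\phi^i$ grows by $h$ while a neighbor moves by at most $h$.

\section{Self-Triggered Tracking Algorithm}\label{sec:self}

We recall the control law and the triggering policy of~\cite{zhou}, prove one lemma about each, and then combine the two.

\subsection{Control Law}

The true midpoint of the Voronoi segment of robot $i$, and the robot's estimate of it, are
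\[
V_i=\frac{\theta_{i-1}+2\theta_i+\theta_{i+1}}4,\qquad
g_i=\frac{\theta^i_{i-1}+2\theta_i+\theta^i_{i+1}}4 .
\]
Put $\ubd_i=\phi^i/2$. The control law~\cite[Eq.~(10)]{zhou} moves the robot toward $g_i$ through the angle
\begin{equation}\label{eq:control}
\min\bigl\{h,\ \max\{0,\ |g_i-\theta_i|-\ubd_i\}\bigr\}.
\end{equation}

\begin{lemma}\label{lem:between}
In every step, $\theta_i'$ lies in the closed interval with endpoints $\theta_i$ and $V_i$. If robot $i$ refreshes in that step, then also $\theta_i'\ge\min\{\theta_i+h,\,V_i\}$.
\end{lemma}

\begin{proof}
Let $J=[g_i-\ubd_i,\,g_i+\ubd_i]$. By~\eqref{eq:control}, the robot heads for the point of $J$ nearest to $\theta_i$, and stops on reaching it or after traveling $h$. By~\eqref{eq:record}, $V_i\in J$, so this nearest point lies between $\theta_i$ and $V_i$. After a refresh $J=\{V_i\}$, which gives the second claim.
\end{proof}

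\begin{corollary}\label{cor:order}
We have $\theta_i(k)<\theta_{i+1}(k)$ for all $i$ and $k$.
\end{corollary}

\begin{proof}
Suppose the robots are in order before a step, and let $d=\theta_{i+1}-\theta_i$. Then $V_i\le\theta_i+d/4$ and $V_{i+1}\ge\theta_{i+1}-d/4$. Lemma~\ref{lem:between} gives $\theta'_{i+1}-\theta'_i\ge d/2>0$.
\end{proof}

\subsection{Triggering Policy}

Fix a tolerance $\sigma\ge0$, and let $\tilde\theta_i$ be the angle that~\eqref{eq:control} would produce from the current record. Robot $i$ refreshes unless both of the following tests are passed~\cite[Eqs.~(11), (12)]{zhou}:
\begin{gather}
\ubd_i<\max\{|\tilde\theta_i-g_i|,\ \sigma\},\label{eq:tol}\\
\theta^i_{i-1}+\phi^i<\theta_i<\theta^i_{i+1}-\phi^i .\label{eq:order}
\end{gather}

\noindent\rule{\columnwidth}{1pt}

\noindent\textbf{Algorithm 1:} \textsc{Self-triggered Midpoint}~\cite{zhou}

\noindent\rule{\columnwidth}{0.5pt}

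\noindent In each step $k=0,1,2,\dots$, all robots $i$ in parallel:
\begin{enumerate}
\item add $h$ to $\phi^i$;
\item if~\eqref{eq:tol} or~\eqref{eq:order} fails, refresh and set $\phi^i=0$;
\item move according to~\eqref{eq:control}, using the resulting record.
\end{enumerate}
\noindent\rule{\columnwidth}{0.5pt}

\begin{lemma}\label{lem:silence}
Each robot refreshes at least once in any $B:=\lceil\pi/h\rceil+1$ consecutive steps.
\end{lemma}

\begin{proof}
Suppose robot $i$ does not. In the first of these steps, \eqref{eq:record} shows that the open interval in~\eqref{eq:order} is contained in $(\theta_{i-1},\theta_{i+1})$. By Corollary~\ref{cor:order}, its length is at most $2\pi$. Each further step shortens it by $2h$. In the last step it is therefore empty, and~\eqref{eq:order} forces a refresh.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}[{Zhou and Tokekar~\cite[Sec.~IV-C]{zhou}}]\label{thm:main}
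In the model of Section~\ref{sec:problem}, for any distinct initial positions and any $\sigma\ge0$, Algorithm~1 converges to a uniform configuration. That is, there is $c\in\mathbb R$ such that $\theta_i(k)\to c+2\pi i/N$ for every $i$.
\end{theorem}

\begin{proof}
The offsets $x_i=\theta_i-2\pi i/N$ satisfy $x_{i+N}=x_i$. The same shift turns $V_i$ into
\[
v_i=\frac{x_{i-1}+2x_i+x_{i+1}}4 .
\]
By Lemma~\ref{lem:between}, $x_i'$ lies between $x_i$ and $v_i$. Hence the intervals $[\min_i x_i(k),\,\max_i x_i(k)]$ are nested. It suffices to show that their length $D(k)$ tends to zero, since their common point is then the required $c$.

Fix $k$. Put $m=\min_i x_i(k)$ and $\varepsilon=\min\{h,D(k)\}$, and for $t\ge0$ let $y_i(t)=x_i(k+t)-m\ge0$. Since $v_i(k+t)-m\ge y_i(t)/2+y_{i-1}(t)/4$, the two parts of Lemma~\ref{lem:between} give
\begin{equation}\label{eq:keep}
y_i(t+1)\ge y_i(t)/2
\end{equation}
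and, if robot $i$ refreshes in step $k+t$,
\begin{equation}\label{eq:pass}
y_i(t+1)\ge\min\{h,\ y_{i-1}(t)/4\}.
\end{equation}

Call robot $i$ \emph{marked} at time $t$ if $y_i(t)\ge4^{-t}\varepsilon$. A robot with the largest offset is marked at $t=0$. By~\eqref{eq:keep}, a marked robot stays marked. By~\eqref{eq:pass} and Lemma~\ref{lem:silence}, once robot $i-1$ is marked, robot $i$ is marked within $B$ steps. So all robots are marked at time $T=(N-1)B$. The smallest offset has then risen by at least $4^{-T}\varepsilon$ and the largest has not risen, so
\[
D(k+T)\le D(k)-4^{-T}\min\{h,D(k)\}.
\]
Letting $k\to\infty$ shows that the limit of the nonnegative, nonincreasing sequence $D(k)$ is zero.
\end{proof}

\section{Practical Extensions}\label{sec:ext}

The proof of the main result is now complete. This section keeps the known, stationary target and exact position reports, and records what else the same viewpoint gives.

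\subsection{Convergence Rate Under Any Triggering Policy}

The constant $4^{-T}$ above is wasteful. Comparing the robots in pairs gives a much better one, and also removes the need for Lemma~\ref{lem:silence}. Call a block of consecutive steps a \emph{round} if every robot refreshes at least once in it. If $D(0)=0$, no robot ever moves, so we assume $D(0)>0$.

\begin{theorem}\label{thm:rate}
In the model of Section~\ref{sec:problem}, replace the tests in Algorithm~1 by any rule for deciding when to refresh. Let $\gamma=\min\{1,\,2h/D(0)\}$. If steps $0,\dots,k-1$ contain $n$ disjoint rounds, then
\[
D(k)\le\frac N2\Bigl(1-\frac{2\gamma}{N^2}\Bigr)^{n}D(0).
\]
In particular, if every robot refreshes infinitely often, the robots converge to a uniform configuration.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:between}, Corollary~\ref{cor:order} and the nesting of the intervals do not depend on the tests. Thus $x_i'=x_i+\lambda_i(v_i-x_i)$ with $\lambda_i\in[0,1]$, where we take $\lambda_i=1$ if $v_i=x_i$. Since $|v_i-x_i|\le D(0)/2$, \eqref{eq:control} gives $\lambda_i\ge\gamma$ whenever robot $i$ refreshes.

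Call $A>0$ \emph{admissible} at a given time if
\[
S_{ij}:=A\,r(N-r)-(x_j-x_i)\ge0
\]
for all $i,j$ with $0\le r:=j-i\le N$. For $r\in\{0,N\}$ we always have $S_{ij}=0$. For $0<r<N$, second differences give
\begin{align*}
S_{i-1,j}+S_{i+1,j}&=2S_{ij}-2A+4(v_i-x_i),\\
S_{i,j-1}+S_{i,j+1}&=2S_{ij}-2A+4(x_j-v_j).
\end{align*}
If $A$ is admissible, the left sides are nonnegative. Then $v_i-x_i$ and $x_j-v_j$ are both at least $(A-S_{ij})/2$, and so
\begin{equation}\label{eq:slack}
S_{ij}'\ge(1-\mu)S_{ij}+\mu A,\qquad
\mu=\frac{\lambda_i+\lambda_j}2\in[0,1].
\end{equation}

By~\eqref{eq:slack}, $A$ remains admissible. Moreover, $S_{ij}\ge\gamma A/2$ after a step in which robot $i$ refreshes, and~\eqref{eq:slack} preserves this bound in all later steps. After a round, the bound holds for all pairs with $0<r<N$. Since $r(N-r)\le N^2/4$, the number $(1-2\gamma/N^2)A$ is then admissible.

Initially $A=D(0)/(N-1)$ is admissible, and any admissible $A$ gives $D\le AN^2/4$. The estimate follows because $N^2/(4(N-1))\le N/2$. If every robot refreshes infinitely often, there are infinitely many disjoint rounds, and the nested intervals again shrink to a point.
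\end{proof}

For Algorithm~1, Lemma~\ref{lem:silence} allows $n=\lfloor k/B\rfloor$. Since $|\theta_i(k)-c-2\pi i/N|\le D(k)$, the convergence in Theorem~\ref{thm:main} is geometric, with a bound independent of $\sigma$.

The order $1/N^2$ in Theorem~\ref{thm:rate} cannot be improved. Let all robots refresh in every step, and take $x_i(0)=a\cos(2\pi i/N)$, with $a>0$ so small that the robots are in order and $D(0)\le2h$. Then $x_i'=v_i$ in every step, so each round multiplies $D$ by $\cos^2(\pi/N)\ge1-\pi^2/N^2$.

\subsection{Sequential Updates and Unequal Speeds}

The loop over robots in~\cite{zhou} can also be executed one robot at a time, in a fixed order. Each neighbor then moves once between consecutive turns of robot $i$, so~\eqref{eq:record} carries over from one turn to the next. Count each turn as a step in which the other robots stand still. Lemma~\ref{lem:between} is unchanged and Lemma~\ref{lem:silence} holds with $NB$ in place of $B$, so the proof of Theorem~\ref{thm:main} applies.

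Zhou and Tokekar also remark that the robots may have different speed bounds. Suppose robot $j$ travels at most $h_j>0$ per step and its neighbors know $h_j$. Robot $i$ then keeps a radius $\phi^i_j$ for each neighbor, which grows by $h_j$ per step and is used in~\eqref{eq:record} and~\eqref{eq:order}. In~\eqref{eq:control} it uses $h_i$ and $\ubd_i=(\phi^i_{i-1}+\phi^i_{i+1})/4$. Both lemmas, and hence Theorem~\ref{thm:main}, hold with $h=\min_j h_j$.

\section{Discussion and Conclusion}\label{sec:conc}

For a known, stationary target, convergence of the self-triggered midpoint algorithm follows from two facts. Each step ends between the robot and its true midpoint, and no robot goes long without refreshing. The proof needs no coverage cost, guaranteed Voronoi partition, set-valued map or invariance principle. It also never uses the tolerance test~\eqref{eq:tol}. The order test~\eqref{eq:order} was introduced to prevent overtaking, which the control law already rules out; here it serves to bound the time between refreshes.

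The argument is one-dimensional. In the plane, the nearest point of an uncertainty ball need not lie on the segment from the robot to the true centroid, so we do not obtain a new proof of the planar theorem in~\cite{nowzari}. We also make no claim about the supplementary topics of~\cite[Sec.~V]{zhou}, namely moving targets, noisy measurements and limited ranges.

\end{document}
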